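# Secret Key-based Authentication with Quantum Helper Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study key-based authentication from a finite i.i.d. classical source when the stored helper data may be a quantum state. The adversary receives the whole state and has classical side information. We characterize the tradeoff between storage, privacy leakage and key rate by a single-letter formula with quantum auxiliaries of unrestricted finite dimension, where storage excludes a register that is asymptotically independent of the source. This region can be far larger than the classical one. For a family of degraded sources with large alphabets, quantum helper data come within one bit of key capacity, and both the storage and the leakage beyond the side information tend to zero per key bit. For classical codes both tend to infinity. With other parameters, the saving is exponential even when every qubit is counted. Without side information, no such gap exists at key rates of at least half the capacity. We also give a source with ternary readings from which unlimited two-way classical discussion extracts no key, while one public quantum message extracts key at a positive, though tiny, rate.

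## I. Introduction

A key-based authentication system enrolls a user from a sequence $X^n$, such as a biometric reading. It keeps a secret key $S$ as a reference and writes helper data $M$ to an unprotected database. When the user returns with a fresh reading $Y^n$, the system computes $\hat S$ from $(M,Y^n)$ and accepts if $\hat S=S$. An adversary obtains $M$ and holds its own observation $Z^n$ of the user. It should learn almost nothing about $S$, and as little as possible about $X^n$.

A biometric cannot be reissued, so the central question is how much of it must be given away for each bit of key. Kittichokechai and Caire [1] answered this by determining the achievable storage, leakage and key rates. Their converse takes $M$ to be a random variable. The source, the key and the side information are all classical, and the adversary receives the entire database, so this may appear to be no restriction.

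In this work we show that it is a severe restriction. Theorem 1 gives the exact region when $M$ is a quantum state. Our main result, Theorem 2, separates this region from the classical one. For all integers $k,t\ge2$ it constructs a degraded source with key capacity at most $k$. Quantum helper data give $k-1$ key bits per symbol, at a cost of $2+3\log t$ bits in storage and in leakage beyond $I(X;Z)$. Every classical code pays at least $t/(200k)$ bits *per key bit*. Theorem 3 bounds the possible gain for all degraded sources, and shows that a gap of this kind requires the adversary to have side information.

We then consider the related problem of whether a key can be generated at all. Theorem 4 gives a source for which quantum helper data yield a positive key rate, although no classical protocol does, with any number of rounds.

The examples are built for these separations and are not models of real biometrics. We give no dimension bound for the auxiliaries in Theorem 1. We also leave open whether quantum storage gives any gain below capacity when there is no side information.

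### Related Work

Classical tradeoffs between key rate and storage or leakage were developed in [2]–[4], and [1] treats both costs with side information. Beigi and Gohari [5] showed that a quantum auxiliary $V$ can strictly increase $I(V;Y)-I(V;Z)$, and gave a remote state preparation protocol of rate $I(X;V|Y)$. Strict separations with three input letters appear in [6]. Theorem 1 combines the converse of [1] with the quantum one-time pad [7] and the binning method of [8].

The source in Theorem 2 is a many-bit relative of the hidden matching problem [9], and the use of hypercontractivity follows [10]. Exponential gaps between quantum communication and classical information cost are known for computing a prescribed function [11]. Here the code may choose any key, and it is charged only $I(X;V|Y)$, where $Y$ already reveals most of $X$. Our bound covers every classical $V$ and has no additive error. Theorem 3 uses conditionally independent copies as in [12], and is close in spirit to the simulation in [13].

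Sources with positive intrinsic information and no distillable key, called bound information, were shown to exist by Pauwels, Gisin and Renner [14]. The classical half of Theorem 4 uses the comparison of eavesdroppers from [15], [16]. The quantum half uses lifted trine states [17] and an entropy singularity of the kind studied in [18]. Zhu and Wang [19] superactivated the private capacity of quantum channels. In Theorem 4 the source is classical and the comparison is with two-way protocols.

Logarithms are binary unless written $\ln$, and $h$ is the binary entropy function. We use the standard properties of von Neumann entropy in [20].

## II. Authentication System with Quantum Helper Data

### A. Problem Formulation

Let $(X^n,Y^n,Z^n)$ be i.i.d. with law $P_{X,Y,Z}$ on finite alphabets.

**Definition 1.** A code consists of

- an encoder that maps $x^n$ to a joint state of a classical key $S\in\mathcal S$, a classical index $M_1\in\mathcal M_1$ and a finite-dimensional quantum register $M_0$;
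- a decoder that measures $M_0$, in a way depending on $(M_1,Y^n)$, and outputs $\hat S\in\mathcal S$.

The helper data are $M=(M_0,M_1)$. The code is *classical* if $M_0$ is a random variable.

**Definition 2.** A tuple $(R,L,R_s)\in\mathbb R_+^3$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

$$\Pr(\hat S\ne S)\le\delta,\tag{1}$$

$$\tfrac1n\log|\mathcal M_1|\le R+\delta,\qquad \tfrac1nI(X^n;M_0)\le\delta,\tag{2}$$

$$\tfrac1nI(X^n;M,Z^n)\le L+\delta,\tag{3}$$

$$R_s-\delta\le\tfrac1nH(S|M,Z^n)\le\tfrac1n\log|\mathcal S|\le R_s+\delta.\tag{4}$$

Let $\mathcal R_Q$ be the set of achievable tuples, and $\mathcal R_C$ the set achievable by classical codes.

Thus $R$ counts only the part of the storage that carries information about the source. Any stored state of $m$ qubits can be put in this form: apply a quantum one-time pad and place the $2m$-bit pad in $M_1$. The split therefore does not restrict $(L,R_s)$. In (3) and (4) the adversary holds all of $M$, undisturbed.

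For impersonation, the adversary may process $M$ using $Z^n$, and then give the result and a sequence $\tilde y^n$ to the decoder. The maximum false acceptance probability (mFAP) is the largest probability that the output equals the reference. It is at most the probability of guessing the reference by measuring $(M,Z^n)$.

### B. Result

An *auxiliary pair* is a family of states $\sigma_x$, $x\in\mathcal X$, of two finite-dimensional systems $U,V$. Information quantities refer to the state

$$\sum_{x,y,z}P(x,y,z)\,|xyz\rangle\langle xyz|\otimes\sigma_x .$$

**Theorem 1.** The region $\mathcal R_Q$ is the closure of the set of $(R,L,R_s)\in\mathbb R_+^3$ such that, for some auxiliary pair,

$$R\ge I(X;U,V|Y),\tag{5}$$

$$L\ge I(X;Z)+I(X;U,V|Y)+I(U;Y)-I(U;Z),\tag{6}$$

$$R_s\le I(V;Y|U)-I(V;Z|U).\tag{7}$$

The same formula with classical $U,V$ gives $\mathcal R_C$.

*Remark 1 (Classical codes).* The right side of (6) equals $I(X;U,Z)+I(X;V|U,Y)$. With $(U,V)$ renamed $V$, the classical region is that of [1, Theorem 2].

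*Remark 2 (Degraded sources).* If $X-Y-Z$ is a Markov chain, then $I(U;Y)\ge I(U;Z)$, so nothing is lost by merging $U$ into $V$. Both regions are then described, up to closure, by

$$\Delta\triangleq\min\{R,\,L-I(X;Z)\}\ge I(X;V|Y),\qquad R_s\le I(V;Y|Z).\tag{8}$$

We call $\Delta$ the *cost*. The key capacity is $C=I(X;Y|Z)$ in both models.

The proof uses two known facts about binning.

**Lemma 1** ([21]–[23]). Let $(K^n,E^n)$ be $n$ copies of a state with $K$ classical. Map $K^n$ to an index of rate $a$ by a uniformly random function. On average over the function, as $n\to\infty$:

i) if $a>H(K|E)$, then $K^n$ can be recovered from the index and $E^n$ with vanishing error;

ii) if $a<H(K|E)$, then the index is uniform and independent of $E^n$ up to vanishing trace distance.

*Proof of Theorem 1.* The case $R_s=0$ follows from $L\ge I(X;Z)$ and trivial auxiliaries. Assume $R_s>0$.

**Achievability.** Fix an auxiliary pair satisfying (5)–(7). Apply independent uniformly random Heisenberg–Weyl operators, with labels $K_1$ and $K_2$, to $U$ and $V$. Call the resulting system $A$.

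The system $A$ alone is independent of the source. The pair $(A,K_1)$ is equivalent to $U$ together with independent noise, and $(A,K_1,K_2)$ is likewise equivalent to $(U,V)$. Hence, for $T\in\{X,Y,Z\}$,

$$
\begin{aligned}
h_1(T)&\triangleq H(K_1|A,T)=H(K_1|A)-I(T;U),\\
h_2(T)&\triangleq H(K_2|A,K_1,T)=H(K_2|A,K_1)-I(T;V|U).
\end{aligned}
$$

For classical auxiliaries, take instead $A$ trivial and $(K_1,K_2)=(U,V)$. The same identities hold, and the code below is then classical.

1) *Codebook generation:* Fix $0<\epsilon<R_s/2$ and put $a_j=\max\{h_j(X)-\epsilon,0\}$. Assign to each sequence $k_j^n$ independent uniform indices $F_j$ and $N_j$, of rates $a_j$ and $h_j(Y)+\epsilon-a_j$. Assign to each $k_2^n$ a further index $S$ of rate $R_s-2\epsilon$. An index of rate zero is constant.

2) *Enrollment:* Prepare $(A^n,K_1^n,K_2^n)$ symbol by symbol from $X^n$. Store $M_0=(A^n,F_1,F_2)$ and $M_1=(N_1,N_2)$, and keep $S$.

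3) *Authentication:* Recover $K_1^n$ from $(F_1,N_1,A^n,Y^n)$, and then $K_2^n$ from $(F_2,N_2,K_1^n,A^n,Y^n)$. Lemma 1 i) applies to both steps. By the gentle measurement lemma, the first step disturbs the state negligibly.

By Lemma 1 ii), the following indices are asymptotically uniform:

- $F_1$ given $(A^n,X^n)$;
- $F_2$ given $(A^n,K_1^n,X^n,Z^n)$;
- $(F_2,N_2,S)$ given $(A^n,K_1^n,Z^n)$, since (7) makes its rate at most $h_2(Z)-\epsilon$.

Fix assignments for which all these distances and the decoding error vanish. All dimensions are $2^{O(n)}$, so vanishing trace distance changes entropies by $o(n)$. The first two statements give $I(X^n;M_0)=o(n)$. The third gives $H(S|M,Z^n)=\log|\mathcal S|-o(n)$. The rate of $M_1$ is at most

$$\sum_{j=1}^2[h_j(Y)-h_j(X)]+4\epsilon=I(X;U,V|Y)+4\epsilon .$$

Finally, $(F_1,N_1)$ is a function of $K_1^n$, so

$$
\begin{aligned}
I(X^n;M,Z^n)&\le I(X^n;A^n,K_1^n,Z^n)+I(X^n;F_2|A^n,K_1^n,Z^n)+H(N_2)\\
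&\le nI(X;U,Z)+o(n)+n[I(X;V|U,Y)+2\epsilon].
\end{aligned}
$$

Taking $\epsilon$ small gives (1)–(4).

**Converse.** For any system $N$, put $N_i=(N,Y_{i+1}^n,Z^{i-1})$. Telescoping gives

$$H(Y^n|N)-H(Z^n|N)=\sum_{i=1}^n[H(Y_i|N_i)-H(Z_i|N_i)].\tag{9}$$

Let $U_i=(M,Y_{i+1}^n,Z^{i-1})$. Given $X_i$, the pair $(U_i,S)$ is independent of $(Y_i,Z_i)$. Data processing and Fano's inequality give $H(S|M,Y^n)\le n\epsilon_n$, where $\epsilon_n=1/n+\delta(R_s+\delta)$. Then

$$
\begin{aligned}
I(X^n;M|Y^n)&\ge I(X^n;M,S|Y^n)-n\epsilon_n\\
&\overset{(a)}=\sum_iI(X_i;M,S,X^{i-1},Y^{n\setminus i}|Y_i)-n\epsilon_n\\
&\overset{(b)}\ge\sum_iI(X_i;U_i,S|Y_i)-n\epsilon_n,
\end{aligned}\tag{10}
$$

where (a) uses memorylessness, and (b) holds because $Z^{i-1}$ can be generated from $(X^{i-1},Y^{i-1})$. By (2), the left side of (10) is at most $I(X^n;M)\le n(R+2\delta)$.

For the leakage, (10) and (9) with $N=M$ give

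$$
\begin{aligned}
n(L+\delta)&\ge nI(X;Z)+I(X^n;M|Y^n)+I(M;Y^n)-I(M;Z^n)\\
&\ge nI(X;Z)+\sum_i[I(X_i;U_i,S|Y_i)+I(U_i;Y_i)-I(U_i;Z_i)]-n\epsilon_n .
\end{aligned}
$$

For the key, (9) with $N=M$ and with $N=(M,S)$ gives

$$
\begin{aligned}
n(R_s-\delta-\epsilon_n)&\le H(S|M,Z^n)-H(S|M,Y^n)\\
&=\sum_i[I(S;Y_i|U_i)-I(S;Z_i|U_i)].
\end{aligned}\tag{11}
$$

Take $U=(Q,U_Q)$ and $V=S$, with $Q$ a uniform time index. Let $n\to\infty$ and then $\delta\to0$. The auxiliaries are classical when the code is. ∎

### C. Separation for Degraded Sources

**Theorem 2.** Let $k,t\ge2$ be integers and put $\rho=2+3\log t$. There is a finite source with $X-Y-Z$ and $C\le k$ such that:

a) The tuple $(\rho,\ I(X;Z)+\rho,\ k-1)$ belongs to $\mathcal R_Q$. The code stores at most $5(k+\rho)$ qubits per symbol, counting both $M_0$ and $M_1$. With the same helper data and a longer reference, it has $\mathrm{mFAP}\le2^{-n(k-1-\delta)}$.

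b) Every tuple in $\mathcal R_C$ satisfies

$$\min\{R,\ L-I(X;Z)\}\ \ge\ \frac{t}{200k}\,R_s .$$

*Remark 3 (Special cases).* For $t=k^2$, the quantum cost per key bit is $(2+6\log k)/(k-1)\to0$, and the classical cost per key bit is at least $k/200\to\infty$. For $t=2^k$, key rate $k-1$ needs at most $20k+10$ qubits per symbol in total, against at least $2^k/400$ classical bits.

*Remark 4 (False acceptance).* By the converse half of [1, Theorem 1], part b) also holds for the codes of [1] with the mFAP exponent in place of $R_s$. We do not use the direct half, because the exponent can be smaller than the key rate. For example, let $X=Y$ be a uniform bit that is erased at the adversary with probability $1/2$. The key capacity is $1/2$, but guessing the erased bits succeeds with probability $(3/4)^n$.

*Proof of Theorem 2.* Put $r=4t^3=2^\rho$, $D=r2^k$ and $d=D^2$. Draw the following independently and uniformly:

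$$X\in\{\pm1\}^d,\quad J\in[1:r]^d,\quad G\in(\mathbb F_2^k)^d,\quad \xi\in\{\pm1\}^r,\quad B\in\mathbb F_2^k .$$

For $a\in[1:d]$ set

$$W(a)=X(a)\,\xi_{J(a)}\,(-1)^{G(a)\cdot B},$$

and let $Z=(J,G,W)$ and $Y=(Z,B)$. The source is degraded and $C\le H(B)=k$. Since $X$ is uniform, $(\xi,B)$ is independent of $Z$.

**Achievability.** Given $X=x$, let $V$ be in the pure state $d^{-1/2}\sum_ax(a)|a\rangle$. Given $Y$, only the $r$ signs $\xi_j$ are unknown, so this vector lies in a known subspace of dimension at most $r$. Hence

$$I(X;V|Y)=H(V|Y)\le\log r=\rho .$$

Averaging over $\xi$ and $B$ gives

$$\mathbb E[X(a)X(a')|Z]=W(a)W(a')\,\mathbf 1\{J(a)=J(a'),\ G(a)=G(a')\}.$$

The state $\sigma_Z$ of $V$ given $Z$ is therefore block diagonal with blocks of rank one. Its nonzero eigenvalues are the nonzero empirical frequencies $\hat p(c)$ of the $D$ possible values $c$ of $(J(a),G(a))$. Thus

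$$\mathbb E\|\sigma_Z\|\le\frac1D+\Big(\mathbb E\sum_c\big(\hat p(c)-\tfrac1D\big)^2\Big)^{1/2}\le\frac1D+\frac1{\sqrt d}=\frac2D.\tag{12}$$

By Jensen's inequality $H(V|Z)\ge\log(D/2)$, so $I(V;Y|Z)=H(V|Z)-H(V|Y)\ge k-1$. Now apply (8).

The code of Theorem 1 needs no first layer here, and

$$h_2(Y)=\log d+H(V|Y)\le\log(dr).$$

Its total size per symbol is at most $\log d+\log(dr)+\epsilon+o(1)\le5\log D$.

To bound the mFAP, keep $K_2^n$ as the reference. It is uniform on $d^{2n}$ values and independent of $Z^n$. Given $(K_2^n,Z^n)$, the state of $A^n$ has norm $\prod_i\|\sigma_{Z_i}\|$. The index $(F_2,N_2)$ takes $O((dr2^\epsilon)^n)$ values. For each of them, the operators of a guessing measurement have total trace $d^n$. By (12),

$$\mathrm{mFAP}\le d^{-2n}\,(2/D)^n\,d^n\,O\big((dr2^\epsilon)^n\big)=O\big(2^{-n(k-1-\epsilon)}\big).$$

**Converse.** Part b) follows from (8) and the next lemma. ∎

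**Lemma 2.** For this source, every classical $V$ with $V-X-Y$ satisfies

$$I(V;Y|Z)\le\frac{200k}{t}\,I(X;V|Y).$$

The proof is in Appendix A.

In this example, the unavoidable term $I(X;Z)$ dominates $L$. The gap persists when that term is included, as shown in Appendix B.

**Corollary 1.** There are finite degraded sources for which, at key rate $1$, the least total leakage $L$ in $\mathcal R_C$ exceeds the least total leakage in $\mathcal R_Q$ by an arbitrarily large factor.

### D. The Role of Side Information

The following bound does not depend on the alphabet sizes or on the dimension of the helper data.

**Theorem 3.** Let $X-Y-Z$. If key rate $R_s$ is achievable at cost $\Delta$ with quantum helper data, then for every integer $\ell\ge1$ classical codes achieve

$$\text{key rate }\ \max\{R_s-\Delta/\ell,\,0\}\quad\text{at cost}\quad \Delta+\ell\,[\,I(X;Z)+C-R_s\,].$$

The proof is in Appendix C.

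*Remark 5 (No side information).* Let $Z$ be constant.

i) If $R_s=C$, let $\ell\to\infty$. The least storage and leakage at key capacity are the same in the two models.

ii) If $R_s\ge C/2>0$, take $\ell=\lfloor2\Delta/R_s\rfloor+1$. Classical codes achieve key rate $R_s/2$ at cost at most $3\Delta+R_s$. Their cost per key bit is at most $6\Delta/R_s+2$, so the behavior in Remark 3 is impossible.

## III. Secret Key Generation from Bound Information

We now remove the storage and leakage constraints, and compare quantum helper data with all classical protocols.

### A. Problem Formulation

In a two-way protocol [24], terminals holding $X^n$ and $Y^n$ use private randomness and exchange finitely many classical public messages. The transcript is $\Pi$ and the outputs are $S$ and $\hat S$.

**Definition 3.** The two-way key capacity $C_{\leftrightarrow}$ is the supremum of the rates $R_s$ for which, for every $\delta>0$ and all large $n$, some protocol satisfies (1) and (4) with $\Pi$ in place of $M$.

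### B. Result

**Theorem 4.** Let $\kappa=10^{-6}$ and $q=\kappa^{3/2}/36$. Let $X$ be uniform on $\mathbb Z_3$, and let $Y=X+N$, where $N$ is independent of $X$ and $\Pr(N=j)\propto\kappa^j$ for $j=0,1,2$. Let $Z$ be the pair $(X,Y)$, erased independently with probability $q$. Then $C_{\leftrightarrow}=0$, but $\mathcal R_Q$ contains a tuple with $R_s>0$.

*Remark 6.* The rate obtained is extremely small. Treating a block of source symbols as one symbol makes it arbitrarily large, while $C_{\leftrightarrow}$ remains zero.

*Proof of Theorem 4.*

**Achievability.** Let $\phi_0,\phi_1,\phi_2$ be unit vectors in a plane, at mutual angles of $120^\circ$. Let $e$ be a unit normal to the plane. Let $V$ be a uniform sign independent of the source, and let $U$ be a qutrit in the state

$$\psi_{X,V}=\sqrt{1-\beta}\,\phi_X+V\sqrt\beta\,e,\qquad 0<\beta<1.$$

Since $\sum_x\phi_x=0$, the systems $U$ and $V$ are independent. Also $I(V;U|X)=h(\beta)$. Therefore

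$$I(V;Z|U)=(1-q)h(\beta),\qquad I(V;Y|U)=H(U|Y)-H(U|Y,V).$$

Put $s=1+\kappa+\kappa^2$. Given $Y$, the law $p$ of $X$ is a permutation of $(1,\kappa,\kappa^2)/s$. Let $\Omega_\beta$ be the $3\times3$ matrix with entries $\sqrt{p_xp_{x'}}\langle\psi_{x,v},\psi_{x',v}\rangle$. It does not depend on $v$, and it has the spectrum of the state of $U$ given $(Y,V)$. Averaging over $V$ removes the terms coupling $e$ to the plane, so $H(U|Y)=h(\beta)+(1-\beta)H(\Omega_0)$. The right side of (7) is thus

$$q\,h(\beta)+(1-\beta)H(\Omega_0)-H(\Omega_\beta).\tag{13}$$

The matrix $\Omega_\beta$ is affine in $\beta$, so its eigenvalues differ from those of $\Omega_0$ by $O(\beta)$. The matrix $\Omega_0$ has rank two. The product of its nonzero eigenvalues is

$$\tfrac34(p_0p_1+p_0p_2+p_1p_2)=\frac{3\kappa}{4s}.$$

The unweighted Gram matrix has eigenvalues $3\beta$, $\frac32(1-\beta)$ and $\frac32(1-\beta)$. Hence

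$$\det\Omega_\beta=\frac{27\kappa^3}{4s^3}\,\beta(1-\beta)^2 .$$

It follows that the smallest eigenvalue of $\Omega_\beta$ is $9\kappa^2\beta/s^2+O(\beta^2)$. As $\beta\to0$, expression (13) equals

$$\Big(q-\frac{9\kappa^2}{s^2}\Big)\beta\log\frac1\beta+O(\beta).$$

Since $q>2\cdot10^{-11}>9\kappa^2$, this is positive for small $\beta$. Theorem 1 now applies.

**Converse.** We construct an observer $O$ that makes $X$ and $Y$ conditionally independent, yet is never more informative than $Z$. Write $P=P_{X,Y}$. For $x\ne x'$ and $y\ne y'$, the ratio

$$\gamma=\frac{P(x,y')P(x',y)}{P(x,y)P(x',y')}$$

is a power of $\kappa$. Its exponent is a multiple of $3$ and is at most $4$, so $\gamma\ge\kappa^3$.

For each of the $36$ unordered pairs of distinct cells $(x,y)$, $(x',y')$, define a nonnegative matrix as follows.

- At these two cells it equals $qP$.
- If $x\ne x'$ and $y\ne y'$, it equals $q\gamma^{-1/2}P$ at $(x,y')$ and $(x',y)$.
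- Elsewhere it is zero.

Each matrix has rank one and is entrywise at most $P/36$. Split the remainder of $P$ into single cells. This writes $P=\sum_oP_o$ with every nonzero $P_o$ of rank one.

Define $O$ by $\Pr(O=o|x,y)=P_o(x,y)/P(x,y)$. Then $X$ and $Y$ are independent given $O$. By construction, any two output laws of this channel have total variation distance at most $1-q$. A channel with this property contracts relative entropy by the factor $1-q$ [25]. So, for every input law and every classical Markov chain $(U,S)-(X,Y)-(O,Z)$,

$$I(S;O|U)\le(1-q)I(S;X,Y|U)=I(S;Z|U).\tag{14}$$

Now take any two-way protocol and generate $O^n$ memorylessly. The identity in (11), with $(O,\Pi)$ in place of $(Y,M)$, together with (14) gives

$$H(S|\Pi,Z^n)\le H(S|\Pi,O^n).$$

The probability of a transcript is a product of two factors, each depending only on one terminal's observation and randomness. Hence $S$ and $\hat S$ are independent given $(\Pi,O^n)$, and

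$$H(S|\Pi,O^n)=H(S|\Pi,O^n,\hat S)\le1+\delta\log|\mathcal S|.$$

By (4), $R_s-\delta\le1/n+\delta(R_s+\delta)$, which forces $R_s=0$. ∎

## Appendix A: Proof of Lemma 2

Information is measured in nats here. Expectations and norms are taken under the source law. For a function $u$ of $X$, write $\bar u=\mathbb E[u|Y]$.

*Step 1: Three norm bounds.* Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $X'(a)=X(a)\zeta_{J(a)}$, where $\zeta\in\{\pm1\}^r$ is uniform and independent of $(X,J)$. Given $\zeta$, these multipliers are i.i.d. signs with mean $\theta=r^{-1}\sum_j\zeta_j$. In terms of Walsh–Fourier coefficients,

$$\mathbb E\bar u^2=\mathbb E[u(X)u(X')]=\sum_{\alpha\subseteq[1:d]}\hat u(\alpha)^2\,\mathbb E\theta^{|\alpha|}.$$

The odd moments of $\theta$ vanish, and $\mathbb E\theta^2=1/r$. Hoeffding's inequality gives $\Pr(|\theta|>1/t)\le2e^{-2t}$. Therefore

$$\mathbb E\theta^m\le\min\Big\{\frac1r,\ \frac{t^{-m}}{4t}+2e^{-2t}\Big\}\quad(m\ge1),$$

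and $\mathbb E\theta^m\le2^{-m}+2e^{-2t}$ for $m\ge0$.

The hypercontractive inequality [26] states that

$$\sum_\alpha\lambda^{|\alpha|}\hat u(\alpha)^2\le\|u\|_{1+\lambda}^2,\qquad 0\le\lambda\le1 .$$

We obtain

$$\operatorname{Var}\bar u\le r^{-1}\operatorname{Var}u,\tag{15}$$

$$\operatorname{Var}\bar u\le\frac1{4t}\|u\|_{1+1/t}^2+2e^{-2t}\|u\|_2^2,\tag{16}$$

$$\mathbb E\bar u^2\le\|u\|_{3/2}^2+2e^{-2t}\|u\|_2^2.\tag{17}$$

*Step 2: Reduction to one posterior.* Fix $v$, and put $f=P_{X|V=v}/P_X$ and $g=\bar f$. Define

$$\Lambda=\mathbb E\Big[f\ln\frac fg\Big],\qquad \Gamma(u)=\mathbb E\Big[\bar u\ln\frac{\bar u}{\mathbb E[\bar u|Z]}\Big]\quad(u\ge0).$$

The averages of $\Lambda$ and $\Gamma(f)$ over $v$ are $I(X;V|Y)$ and $I(V;Y|Z)$. It suffices to show $\Gamma(f)\le200k\Lambda/t$.

Let $\mathcal A=\{f>e^t\}$, and put

$$f_1=f\mathbf 1_{\mathcal A^c},\qquad f_2=f\mathbf 1_{\mathcal A},\qquad\mu=\mathbb Ef_2,\qquad\eta=\mathbb E(\sqrt f-1)^2 .$$

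Since $e^t>4$, we have $(\sqrt f-1)^2\ge\max\{1,f/4\}$ on $\mathcal A$. This and Jensen's inequality give

$$\mu\le4\eta,\qquad\mathbb E(\sqrt{f_1}-1)^2\le\eta,\qquad\mathbb E(\sqrt g-1)^2\le\eta.\tag{18}$$

Relative entropy dominates squared Hellinger distance. Hence, by (15),

$$\Lambda\ge\mathbb E(\sqrt f-\sqrt g)^2\ge\mathbb E\operatorname{Var}(\sqrt f\,|Y)\ge(1-1/r)\operatorname{Var}\sqrt f .$$

Moreover $\operatorname{Var}\sqrt f\ge1-\mathbb E\sqrt f=\eta/2$. Thus

$$\eta\le3\Lambda.\tag{19}$$

*Step 3: Large values of $f$ are costly.* Since $\Pr(\mathcal A)\le e^{-t}$, Hölder's inequality gives $\|\sqrt{f_2}\|_{3/2}^2\le e^{-t/3}\mu$. Put $w=\mathbb E[\sqrt{f_2}\,|Y]$. By (17) and (18),

$$\mathbb Ew^2\le2e^{-t/3}\mu\le8e^{-t/3}\eta .$$

The Cauchy–Schwarz inequality and (18) then give

$$
\begin{aligned}
\mathbb E\sqrt{f_2g}&=\mathbb E\sqrt{f_2}+\mathbb E[w(\sqrt g-1)]\\
&\le e^{-t/2}\mu+\sqrt8\,e^{-t/6}\eta\ \le\ 7e^{-t/6}\eta .
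\end{aligned}
$$

Apply $\ln b\le b-1$ to $b=e^{t/6}\sqrt{g/f}$. On $\mathcal A$ this yields

$$f\ln(f/g)-f+g\ \ge\ \frac t3f-2e^{t/6}\sqrt{fg}.$$

The left side is nonnegative everywhere and has mean $\Lambda$. Hence $\Lambda\ge t\mu/3-14\eta$, and (19) gives

$$\mu\le129\Lambda/t.\tag{20}$$

*Step 4: Bounded values of $f$ give little key.* Write

$$u=f_1-1=(\sqrt{f_1}-1)(\sqrt{f_1}+1).$$

By (18), $\|u\|_2^2\le4e^t\eta$. Let $p=2(t+1)/(t-1)$, so that $1/2+1/p=t/(t+1)$. Since $f_1\le e^t$ and $\mathbb Ef_1\le1$,

$$\|\sqrt{f_1}\|_p\le e^{t(1/2-1/p)}\le e .$$

Hölder's inequality gives $\|u\|_{1+1/t}^2\le(1+e)^2\eta\le14\eta$. By (16) and (19),

$$\operatorname{Var}\bar f_1\le\Big(\frac{3.5}t+8e^{-t}\Big)\eta\le\frac{18\Lambda}t .$$

The function $\varphi(b)=b\ln b-b+1$ satisfies $0\le\varphi(b)\le(b-1)^2$. Therefore

$$
\begin{aligned}
\Gamma(f_1)&=\mathbb E\varphi(\bar f_1)-\mathbb E\varphi(\mathbb E[\bar f_1|Z])\\
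&\le\mathbb E(\bar f_1-1)^2=\mu^2+\operatorname{Var}\bar f_1\le\mu+\frac{18\Lambda}t .
\end{aligned}
$$

*Step 5: Combining the two parts.* Since $B$ is uniform given $Z$, we have $\bar f_2\le2^k\,\mathbb E[\bar f_2|Z]$. Thus $\Gamma(f_2)\le\mu k\ln2$. By the log-sum inequality and (20),

$$\Gamma(f)\le\Gamma(f_1)+\Gamma(f_2)\le\frac{129(k\ln2+1)+18}{t}\,\Lambda\le\frac{200k}{t}\,\Lambda ,$$

where the last step uses $k\ge2$. ∎

## Appendix B: Proof of Corollary 1

Take the source of Theorem 2 with $k=2$, so that $\log d=8+6\log t$. Let $(X_j,Y_j,Z_j)$, $j\in[1:d]$, be independent copies, and let $T$ be an independent uniform index. Define the degraded source

$$X^*=(X_1,\dots,X_d),\qquad Y^*=(T,Y_T),\qquad Z^*=(T,Z_T).$$

Then $I(X^*;Z^*)=I(X;Z)\le d$. Encode every $X_j$ as in Theorem 2. By (8), key rate $1$ is achievable with total leakage at most $d+d\log d$.

For any classical $V$, independence of the copies and Lemma 2 give

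$$
\begin{aligned}
I(X^*;V|Y^*)&\ge\sum_jI(X_j;V)-\frac1d\sum_jI(Y_j;V)\ \ge\ \sum_jI(X_j;V|Y_j)\\
&\ge\frac t{400}\sum_jI(V;Y_j|Z_j)=\frac{dt}{400}\,I(V;Y^*|Z^*).
\end{aligned}
$$

The ratio of the least total leakages at key rate $1$ is therefore at least $t/[400(9+6\log t)]$, which is unbounded in $t$. ∎

## Appendix C: Proof of Theorem 3

By closure, it suffices to treat a quantum $V$ with $I(X;V|Y)\le\Delta$ and $I(V;Y|Z)\ge R_s$. Draw $Y_1,\dots,Y_{\ell+1}$ from $P_{Y|X}$, so that they, $V$ and $(Y,Z)$ are conditionally independent given $X$. We use the classical auxiliary $Y^\ell=(Y_1,\dots,Y_\ell)$ in (8). Its cost is

$$
\begin{aligned}
I(X;Y^\ell|Y)&\le I(X;V|Y)+I(X;Y^\ell|V,Y)\\
&\overset{(a)}\le\Delta+\ell\,[H(Y|V)-H(Y|X)]\\
&\overset{(b)}\le\Delta+\ell\,[I(X;Z)+C-R_s],
\end{aligned}
$$

where (a) uses strong subadditivity and conditional independence, and (b) uses $I(V;Y)\ge R_s$ and $I(X;Y)=I(X;Z)+C$.

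For the key rate, the chain rule and data processing give

$$\sum_{j=1}^{\ell}I(V;Y_{j+1}|Y^j)\le I(V;X|Y_1)\le\Delta .$$

By exchangeability, $I(V;Y|Y^j)\le\Delta/\ell$ for some $j\le\ell$. Since $Z$ is generated from $Y$,

$$I(V;Y|Y^j,Z)\le I(V;Y,Z|Y^j)=I(V;Y|Y^j).$$

Hence

$$I(Y^\ell;Y|Z)\ge I(Y^j;Y|Z)\ge I(V;Y|Z)-I(V;Y|Y^j,Z)\ge R_s-\Delta/\ell .\qquad∎$$
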